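# Constant-Depth Transformers Cannot Infer a Random Linear Recurrence from Short Trajectories Unless TC⁰ = NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence obeying an unknown order-$k$ linear recurrence over $\mathbb F_p$ is determined by its first $2k$ values. Chen, Liu, Hu and Lu showed that two Transformer layers can continue any fixed pool of such rules by checking each rule in turn. We ask whether a shallow network can infer the rule without storing the pool.

Our lower bounds assume nonuniform $\mathsf{TC}^0\ne\mathsf{NC}^1$ and hold for infinitely many $k$. They cover Transformers of constant depth, polynomial width and logarithmic precision, with sums computed exactly before rounding. For every prime $p$ and every fixed $0<\delta<1$, such models cannot distinguish the first $2k+k^{1-\delta}$ values of a uniformly random recurrence from noise. The same holds for polynomially many trajectories of length $k+k^{1-\delta}$ that share one rule. On a random pool of $K\ge k$ rules, beating chance by a constant after $2k$ values requires $\Omega(K/\log k)$ nonzero weights.

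The main tool is unconditional and holds at every context length $n\ge2k$. A threshold circuit with advantage $\eta$ on random rules yields, with constant extra depth and size overhead polynomial in $n$, $p$ and $1/\eta$, an exact predictor for every rule of order at most $k-\lceil\log_2(2/\eta)\rceil$.

## 1 Introduction

A sequence model can follow a rule in two ways. It can recognize the rule as one stored in its weights, or it can work the rule out from the context. The two strategies agree on familiar rules, but only the second extends to new ones. Experiments on regression and modular arithmetic find both (Raventós et al., 2023; He et al., 2024).

Chen et al. (2026) study multiple rules through the recurrences
$$q_t=\sum_{i=1}^k a_iq_{t-i}\pmod p.$$
They observe that latent rules are much harder to learn than specified rules, that high order adds to the difficulty, and that depth helps. They also construct a two-layer Transformer that handles any pool of $K$ latent rules after $2k$ tokens. It contains a separate check for each rule, and there are $p^k$ possible rules. This leaves the following question.

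> *Can a Transformer of fixed depth infer a latent rule from its context, or must it store the rules?*

Answering it takes more than a worst-case lower bound, because models are evaluated on random data and may succeed only in part. We therefore work with uniformly random rules and initial states, and count any inverse-polynomial advantage over guessing as success. Our results are as follows.

- *Rule inference is all or nothing.* Unconditionally, a threshold circuit with a small advantage on random rules gives an exact predictor for all rules of slightly smaller order. The depth grows by a constant and the size polynomially (Theorem 3.1).

- *Constant depth stays at chance after the answer is determined.* Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. Then, for infinitely many $k$, the Transformers of Section 2.2 are at chance on the first $2k+k^{1-\delta}$ tokens. Polynomially many demonstrations of length $k+k^{1-\delta}$ also look like noise to them (Theorem 3.2). This includes $p=2$.

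- *Size must grow with the pool.* Under the same conditions, predicting $q_{2k+1}$ on a random pool of $K\ge k$ rules requires $\Omega(K/\log k)$ nonzero weights (Theorem 3.3). The construction of Chen et al. has $O(Kk^2p)$, so its linear dependence on $K$ cannot be improved at any constant depth.

Section 2 defines the task and the models, and Section 3 states the results. Section 4 explains the two reductions behind them, and Section 5 discusses their limits. Related work is in Appendix A and the proofs are in Appendices B–D.

## 2 Recurrence Sequences: Problem and Model Setup

### 2.1 Problem Setup

Let $p$ be prime. A *rule* of order $k$ is a vector $a\in\mathbb F_p^k$. Together with an initial state $q_{1:k}$, it generates an infinite *trajectory*. The *exact order* of a trajectory is the least order of a rule that generates it; the zero trajectory has exact order $0$.

We use two distributions.

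- **Random rule.** Under $\mathcal R_k$, the rule and the initial state are independent and uniform in $\mathbb F_p^k$. This is the inter-trajectory setting of Chen et al. with all rules in the pool.
- **Exact order.** $\mathcal E_h$ is the uniform distribution on trajectories of exact order $h$.

A *test* is a function $T:\mathbb F_p^n\to\{0,1\}$. Its *advantage* on a distribution is the absolute difference between its acceptance probabilities on the first $n$ tokens of that distribution and on $n$ uniform tokens. A predictor with accuracy $1/p+\eta$ at some position gives a test with advantage $\eta$: accept when the prediction is correct.

### 2.2 Model Setup

**Circuits.** A threshold circuit has unbounded fan-in majority gates and negations. Field elements are written in binary. $\mathsf{TC}^0$ is the class of problems with threshold circuits of constant depth and polynomial size. $\mathsf{NC}^1$ is the class of problems with Boolean formulas of polynomial size. Both are nonuniform here, and it is a standard conjecture that they differ.

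**Transformers.** For positive integer constants $L$ and $c$, let $\mathcal T_k(L,c)$ be the set of causal softmax Transformers with these properties:

- There are at most $L$ layers, and all widths and head counts are at most $k^c$.
- Numbers are stored in a fixed-point or floating-point format of at most $c\log_2k$ bits.
- Every sum and maximum is computed exactly and then rounded. All other operations act on one or two stored numbers.

The number format, activation, normalization and positional encoding are fixed in advance. The weights are arbitrary.

On a prompt of polynomial length, each scalar operation is a truth table of polynomial size and each sum is an iterated addition. The prediction is therefore computed by a threshold circuit of depth $O(L)$ and polynomial size, as in Merrill and Sabharwal (2023).

## 3 Capability Study

### 3.1 Random Rules Are as Hard as the Worst Rules

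**Theorem 3.1 (All or nothing).** *Let $p$ be prime, $n\ge2k$, $0<\eta\le1$, and $\lambda=\lceil\log_2(2/\eta)\rceil\le k$. Suppose a threshold circuit of depth $D$ and size $S$ on $n$ tokens has advantage at least $\eta$ on $\mathcal R_k$.*

*Then there is a threshold circuit of depth $D+O(1)$ and size $(Snp/\eta)^{O(1)}$ with the following property. Given $q_{1:n-1}$ from any trajectory of exact order at most $k-\lambda$, it outputs that order and $q_n$. The implied constants are absolute.*

The theorem needs no complexity assumption and puts no upper bound on $n$.

### 3.2 Predicting with a Latent Rule

**Theorem 3.2 (Chance-level prediction).** *Fix an integer $c\ge1$, a number $0<\delta<1$, and primes $p=p(k)\le k^c$. Put $r=\lfloor k^{1-\delta}\rfloor$ and consider two prompts:*

*(a) the first $2k+r$ tokens of a trajectory from $\mathcal R_k$;*

*(b) $k^c$ trajectories of length $k+r$ that share one uniform rule of order $k$ and have independent uniform initial states.*

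*Suppose that, for every large $k$, a threshold circuit of constant depth and polynomial size has advantage at least $k^{-c}$ on one of these prompts. Then $\mathsf{TC}^0=\mathsf{NC}^1$.*

*Consequently, if $\mathsf{TC}^0\ne\mathsf{NC}^1$, then for each $L$ there are infinitely many $k$ for which every Transformer in $\mathcal T_k(L,c)$ has accuracy below $1/p+k^{-c}$ at every position of both prompts.*

**The prompts contain the answer.** In (a), each of the last $r$ tokens is determined by the first $2k$. In (b), the total context can have any polynomial length. The Berlekamp–Massey algorithm or Gaussian elimination exploits this information in polynomial time.

### 3.3 Learning Multiple Recurrence Rules

The *pool accuracy* of a model is its probability of predicting $q_{2k+1}$ from $q_{1:2k}$, when the rule is uniform in the pool and the initial state is uniform. The model may depend on the pool.

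**Theorem 3.3 (Cost of a pool).** *Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. Fix $L$, $c$, $\gamma>0$ and primes $p(k)\le k^c$. There is $\alpha>0$ such that the following holds for infinitely many $k$ and every $K\ge k$.*

*With probability at least $1-e^{-\gamma^2K/4}$ over a pool of $K$ independent uniform rules, every Transformer in $\mathcal T_k(L,c)$ with pool accuracy at least $1/p+\gamma$ has at least $\alpha K/\log k$ nonzero weights.*

The next proposition collects upper bounds for comparison. They follow from known constructions.

**Proposition 3.4.** *Let $p,K\le k^{O(1)}$. Transformers with ReLU activations, rotary positions, polynomial width and logarithmic precision can predict exactly in each of these cases:*

1. *any pool of $K$ latent rules, from $2k$ values, with two layers and $O(Kk^2p)$ nonzero weights;*
2. *all rules, from the $k$ coefficients and the last $k$ values, with $O(1)$ layers;*
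3. *all latent rules, from $2k$ values, with $O(\log k)$ layers.*

Under the assumption, then, specified rules and latent rules need different depths. Logarithmic depth removes the dependence on $K$, and constant depth does not.

## 4 How a Random Rule Can Hide a Long Computation

**A latent rule can encode masked execution.** Consider the order-2 recurrence
$$u_t=b_tu_{t-1}-u_{t-2},\qquad u_{-1}=0,\quad u_0=1,$$
over $\mathbb F_{p^2}$, whose rule changes at every step. Computing $u_m$ from the tags $b_1,\dots,b_m$ is the intra-trajectory task of Chen et al. with all intermediate values masked. It is $\mathsf{NC}^1$-hard.

We turn the tags into a prefix of one trajectory over $\mathbb F_p$, governed by a single rule of high order. We write down this prefix without computing the rule. The rule's characteristic polynomial is divisible by a fixed quadratic exactly when $u_m=0$.

**Reversing Euclid's algorithm randomizes the rule.** A trajectory is the expansion of a rational function, and a sufficiently long prefix determines that function's continued fraction. We spoil the last token of the prefix and complete the result to a random fraction $A/U$. The continued fraction of $A/U$ begins with the given instance and ends with random terms.

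Replacing $A$ by its inverse modulo $U$ reverses this continued fraction, so the random terms now come first. Modular inversion has constant-depth circuits. We prove that the result begins with an *exactly uniform* trajectory, whose order is the hidden order plus a known offset. Any test that notices random trajectories can therefore measure the hidden order.

## 5 Conclusion

Unless $\mathsf{TC}^0=\mathsf{NC}^1$, the constant-depth models of Section 2.2 cannot infer a random recurrence from short trajectories. On a random pool, their size must grow linearly with the number of rules, up to a logarithmic factor. By Proposition 3.4, removing the assumption would separate constant-depth from logarithmic-depth threshold circuits.

The results concern representation as $k$ grows. They do not explain training behavior at the orders $k\le4$ used by Chen et al. We also do not prove hardness for a single trajectory of length $3k$ or more. Theorem 3.1 reduces that case to a worst-case problem, which we leave open.

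## References

- L. Adleman. Two theorems on random polynomial time. FOCS, 1978.
- N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
- R. Andrews, A. Garg, É. Schost. Hilbert's Nullstellensatz is in the counting hierarchy. arXiv:2602.17904, 2026.
- R. Andrews, A. Wigderson. Constant-depth arithmetic circuits for linear algebra problems. arXiv:2404.10839, 2024.
- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *IPL*, 1984.
- S. Bhattacharjee, M. Kumar, S. Rai, V. Ramanathan, R. Saptharishi, S. Saraf. Constant-depth circuits for polynomial GCD over any characteristic. arXiv:2506.23220, 2025.
- X. Chen, L. Liu, J. Hu, P. Lu. Capability and interpretability of Transformers on multi-task recurrence. arXiv:2611.31260, 2026.
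- A. Degwekar, V. Vaikuntanathan, P. Vasudevan. Fine-grained cryptography. CRYPTO, 2016.
- A. Ferman. The complete extended Euclidean scheme is not in piecewise arithmetic AC⁰. arXiv:2608.01987, 2026.
- T. He, D. Doshi, A. Das, A. Gromov. Learning to grok. NeurIPS, 2024.
- W. Hesse, E. Allender, D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*, 2002.
- B. Ho, R. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 1966.
- B. Huppert. *Endliche Gruppen I*. Springer, 1967.
- J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR, 2023.
- K. Mahler. On the approximation of π. *Indagationes Mathematicae*, 1953.
- J. Massey. Shift-register synthesis and BCH decoding. *IEEE Trans. Inf. Theory*, 1969.
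- W. Merrill, A. Sabharwal. The parallelism tradeoff: limitations of log-precision Transformers. *TACL*, 2023.
- K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 1987.
- H. Niederreiter. The probabilistic theory of linear complexity. EUROCRYPT, 1988.
- A. Raventós, M. Paul, F. Chen, S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. NeurIPS, 2023.

## Appendix A. Related Work

**Limits of shallow Transformers.** Liu et al. (2023) and Merrill and Sabharwal (2023) derive conditional lower bounds by simulating Transformers with threshold circuits. In automaton simulation, the transitions are given in the input. In our task the rule is latent and uniformly random, and the bound excludes any inverse-polynomial advantage.

**Euclid's algorithm in constant depth.** Andrews and Wigderson (2024) give constant-depth arithmetic circuits for polynomial GCDs, resultants and Bézout coefficients. Bhattacharjee et al. (2025) treat GCDs in small characteristic, and Andrews et al. (2026) give threshold circuits for resultants. Lemma B.2 is a version of these results.

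The closest lower bound is due to Ferman (2026), who reports that Andrews and Wigderson obtained his main result independently. He shows that Padé approximation and the complete Euclidean scheme have no polynomial-size constant-depth arithmetic circuits in characteristic zero. That bound is unconditional, but it concerns exact algebraic computation and does not constrain Boolean circuits.

Ferman's proof degenerates a Hankel determinant to a continuant, and Lemma C.2 uses a degeneration of the same kind. Our lemma realizes it inside one sequence over the prime field, supplies surplus tokens, and makes the answer depend only on exact orders.

**Random recurrences.** Massey (1969) gives the standard algorithm for finding the rule. The link between random sequences and continued fractions is developed by Niederreiter (1988), and it is classical that modular inversion reverses a continued fraction. We have not found the resulting self-reduction, Lemma B.3, in earlier work. Alon et al. (1992) show that shift registers with random irreducible feedback fool linear tests, unconditionally and at much greater lengths.

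**Average-case hardness at low depth.** Random self-reductions are known for group products (Kilian, 1988). Degwekar et al. (2016) use the indistinguishability of random matrices of different ranks to build cryptography against $\mathsf{NC}^1$. These reductions multiply by random group elements or matrices, which does not preserve the Hankel structure of a trajectory.

## Appendix B. From Random Trajectories to All Trajectories

### B.1 Trajectories as fractions

We work with Laurent series in $z^{-1}$ over $\mathbb F_p$. The degree of a series is its largest exponent, with $\deg0=-\infty$, and $\lfloor f\rfloor$ is its polynomial part. A series is *proper* if its degree is negative. We identify a trajectory with $\sum_{t\ge1}q_tz^{-t}$, and a finite word $s$ with the finite sum $f_s=\sum_ts_tz^{-t}$.

Put $Q_a=z^k-\sum_ia_iz^{k-i}$. A trajectory obeys $a$ exactly when it equals $P/Q_a$ for a polynomial $P$ with $\deg P<k$. Initial states correspond bijectively to such $P$. The exact order is therefore the degree of the reduced denominator, which we take to be monic.

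**Lemma B.1.** *For $h\ge1$ there are $(1-1/p)p^{2h}$ trajectories of exact order $h$.*

*Under $\mathcal R_k$, let $G=\gcd(P,Q_a)$. Conditioned on $G$, the trajectory has law $\mathcal E_{k-\deg G}$, and $\Pr[\deg G\ge\lambda]=p^{-\lambda}$ for integers $0\le\lambda\le k$.*

*If $h>n$, the first $n$ tokens under $\mathcal E_h$ are uniform.*

*Proof.* Each pair $(P,Q_a)$ is uniquely a monic $G$ times a reduced pair. This gives the conditional law. If $N_h$ counts trajectories of exact order $h$, it also gives $p^{2k}=\sum_{e=0}^kp^eN_{k-e}$. Hence $N_0=1$ and $N_h=p^{2h}-p^{2h-1}$.

It follows that $\Pr[\deg G=e]=(1-1/p)p^{-e}$ for $e<k$. This proves the tail formula and the identity
$$\mathcal R_h=(1-1/p)\,\mathcal E_h+(1/p)\,\mathcal R_{h-1}.$$
For $h>n$, both $\mathcal R_h$ and $\mathcal R_{h-1}$ are uniform on $n$ tokens, so $\mathcal E_h$ is too. ∎

### B.2 Constant-depth arithmetic

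Iterated addition, iterated multiplication and division of binary integers are in $\mathsf{TC}^0$ (Hesse et al., 2002). Evaluation at a large power of two extends this to iterated sums and products of integer polynomials.

For monic $U$ of degree $N$,
$$1/U=z^{-N}\sum_{j\ge0}(1-z^{-N}U)^j.$$
So polynomially many leading coefficients of a fraction with denominator $U$ are also computable in $\mathsf{TC}^0$.

**Lemma B.2 (after Andrews and Wigderson).** *Let $U\in\mathbb F_p[z]$ be monic of degree $N$, and let $\deg A<N$. A constant-depth threshold circuit of size $(Nnp)^{O(1)}$ decides whether $\gcd(A,U)=1$. If so, it outputs the first $n$ tokens of $B/U$, where $B=A^{-1}\bmod U$.*

*Proof.* Lift $A$ and $U$ to $\mathbb Z[z]$, and let $\Lambda$ be multiplication by $A$ on $\mathbb Z[z]/(U)$. The trace of $\Lambda^i$ is the coefficient of $z^{-1}$ in $A^iU'/U$. Newton's identities give
$$\det(I-X\Lambda)\equiv\sum_{j=0}^N\frac1{j!}\Big(-\sum_{i=1}^N\operatorname{tr}(\Lambda^i)\frac{X^i}{i}\Big)^j\pmod{X^{N+1}}.$$
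Multiplying by $(N!)^{N+1}$ clears all denominators. The characteristic polynomial $\sum_i\chi_iX^i$ of $\Lambda$ is thus computed by a constant number of the operations above.

Over $\mathbb F_p$, the polynomial $A$ is invertible modulo $U$ exactly when $p\nmid\chi_0$. In that case Cayley–Hamilton gives
$$B\equiv-\chi_0^{-1}\sum_{i\ge1}\chi_iA^{i-1}\pmod U,$$
and $\chi_0^{-1}$ is read from a table. Adding a multiple of $U$ to $B$ does not change the coefficients of negative powers in $B/U$, so no reduction modulo $U$ is needed. ∎

### B.3 Reversing a random completion

For $s\in\mathbb F_p^\nu$ and $N\ge\nu$, let
$$\Omega_N(s)=\{(A,U):\ U\text{ monic},\ \deg U=N,\ \deg(A/U-f_s)<-\nu\}.$$
These are the proper fractions with a denominator of degree $N$ whose expansion begins with $s$.

The last condition says that $A=\lfloor Uf_s\rfloor+V$ for a polynomial $V$ with $\deg V<N-\nu$. Hence $|\Omega_N(s)|=p^{2N-\nu}$. A uniform element is computed in constant depth from $s$ and uniform $U,V$.

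**Lemma B.3 (Reversal).** *Let $P/Q$ be a reduced trajectory of exact order $\ell$. Suppose $s\in\mathbb F_p^\nu$ first differs from it at position $\tau$, where*
$$\tau\le\nu\le2(\tau-\ell).$$
*Let $N\ge\nu$, and suppose $h=N-\tau+\ell\ge1$.*

*Then a uniform pair $(A,U)\in\Omega_N(s)$ is coprime with probability $1-1/p$. Conditioned on this, the first $2N-\tau-1$ tokens of $(A^{-1}\bmod U)/U$ are distributed exactly as under $\mathcal E_h$.*

*Proof.* The series $\rho=f_s-P/Q$ has degree $-\tau$. Let $\omega$ be its leading coefficient.

*The new trajectory.* For a coprime pair $(A,U)\in\Omega_N(s)$, there are unique polynomials $B,C$ with $AB-CU=1$ and $\deg B<N$. Define
$$\begin{pmatrix}W\\Z\end{pmatrix}=\Gamma\begin{pmatrix}Q\\P\end{pmatrix},\qquad\Gamma=\begin{pmatrix}A&-U\\C&-B\end{pmatrix}.$$
Since $\det\Gamma=-1$, the polynomials $W$ and $Z$ are coprime. Direct expansion gives
$$\frac AU-\frac PQ=\frac W{QU},\qquad\frac BU-\frac ZW=\frac Q{UW}.\tag{1}$$

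The left side of the first identity has leading term $\omega z^{-\tau}$. So $W$ has degree $h$ and leading coefficient $\omega$. The right side of the second identity then has degree $\ell-N-h=\tau-2N<0$. Thus $Z/W$ is proper, has exact order $h$, and agrees with $B/U$ in its first $2N-\tau-1$ tokens.

*Counting preimages.* Fix any trajectory of exact order $h$. Write it as a reduced fraction $Z/W$ in which $W$ has leading coefficient $\omega$. We count the pairs that produce it.

Complete $(Q,P)^{\mathsf T}$ to a polynomial matrix $\Gamma_1$ of determinant $1$, and $(W,Z)^{\mathsf T}$ to a polynomial matrix $\Gamma_2$ of determinant $-1$, each as the first column. The polynomial matrices of determinant $-1$ that send the first vector to the second are exactly
$$\Gamma_2\begin{pmatrix}1&t\\0&1\end{pmatrix}\Gamma_1^{-1}=\Gamma_2\Gamma_1^{-1}+t\begin{pmatrix}W\\Z\end{pmatrix}\begin{pmatrix}-P&Q\end{pmatrix},\qquad t\in\mathbb F_p[z].$$
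So $\Gamma\mapsto U$ is a bijection from these matrices onto one residue class modulo $QW$.

Such a matrix comes from $\Omega_N(s)$ exactly when $U$ is monic of degree $N$ and $\deg(W/(QU)-\rho)<-\nu$. The remaining requirement $\deg B<N$ then follows from the second identity in (1).

The series $W/(Q\rho)$ has leading term $z^N$. Multiplying by $U/\rho$ shows that the two conditions on $U$ are together equivalent to
$$\deg\big(U-W/(Q\rho)\big)<N+\tau-\nu.$$
This prescribes all coefficients of $U$ except the lowest $N+\tau-\nu$. By hypothesis,
$$\deg QW=N-\tau+2\ell\le N+\tau-\nu.$$
Exactly $p^{2\tau-2\ell-\nu}$ of these polynomials therefore lie in the required residue class.

This count does not depend on $Z/W$, which proves uniformity. By Lemma B.1, the number of coprime pairs is
$$(1-1/p)\,p^{2h}\,p^{2\tau-2\ell-\nu}=(1-1/p)\,|\Omega_N(s)|.\qquad∎$$

### B.4 Measuring the order

**Lemma B.4.** *Let $n\ge2h_0\ge2$ and $g=n-2h_0+1$. Suppose a threshold circuit $T$ of depth $D$ and size $S$ on $n$ tokens has advantage at least $\eta$ on $\mathcal E_{h_0}$.*

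*For every $\nu$ there is a threshold circuit of depth $D+O(1)$ and size $(Sn\nu p/\eta)^{O(1)}$ with the following property. Given $q_{1:\nu}$ from a trajectory whose exact order $\ell$ satisfies*
$$\ell<h_0,\qquad\nu-2\ell\ge g,$$
*it outputs $\ell$ and $q_{\nu+1}$.*

*Proof.* Let $u$ be the acceptance probability of $T$ on uniform tokens, and put $\beta(h)=\Pr_{\mathcal E_h}[T=1]-u$. Then $|\beta(h_0)|\ge\eta$, and $\beta(h)=0$ for $h>n$ by Lemma B.1.

*A reference order.* The numbers $|\beta(h)|$ with $h_0\le h\le n$ cut $[0,\eta]$ into at most $n+1$ intervals. Let $\theta$ be the midpoint of a longest one. For every $h\ge h_0$, the number $|\beta(h)|$ is at distance at least $\eta/(2n+2)$ from $\theta$. Let $h^*$ be the largest $h$ with $|\beta(h)|>\theta$. Then $h_0\le h^*\le n$.

*A subroutine.* Call a word $s$ of length $\nu'$ *admissible* if it first differs from a trajectory of exact order $\ell<h_0$ at a position $\tau$ with
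$$\nu'\in\{\tau,\tau+1\},\qquad\tau-2\ell\ge g.$$
We show how to compute $\tau-\ell$ from such a word.

For every $N\in[\nu',\nu'+n]$ in parallel, draw $R$ independent pairs from $\Omega_N(s)$. Give a pair the score $0$ if it is not coprime. Otherwise give it the score
$$\frac{T(B/U)-u}{1-1/p},$$
where $T$ reads the first $n$ tokens. Let $\hat\beta_N$ be the average score.

Take $N=\tau-\ell+h$ with $h\ge h^*$. Then $N\ge\tau+1\ge\nu'$. Also $\nu'\le2(\tau-\ell)$ because $g\ge1$, and
$$2N-\tau-1=(\tau-2\ell)+2h-1\ge g+2h_0-1=n.$$
Lemma B.3 therefore gives $\mathbb E\hat\beta_N=\beta(h)$.

Scores lie in $[-2,2]$. By Hoeffding's inequality, some $R=(n\nu'p/\eta)^{O(1)}$ makes all these estimates accurate to within $\eta/(4n+4)$, except with probability less than $p^{-\nu'}$. In that event, the largest $N$ with $|\hat\beta_N|>\theta$ is $\tau-\ell+h^*$, which lies in the range searched. Smaller $N$ do not affect this maximum. Subtracting $h^*$ gives $\tau-\ell$.

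There are at most $p^{\nu'}$ admissible words, so one choice of the random field elements works for all of them (Adleman, 1978). We hardwire that choice. Each comparison with $\theta$ depends on two counts of size at most $R$ and can be tabulated. By Lemma B.2, the subroutine has depth $D+O(1)$ and polynomial size.

*Order and next token.* Add $1$ to the last token of $q_{1:\nu}$. The result is admissible with $\tau=\nu$, so the subroutine gives $\ell$.

In parallel, run the subroutine on $(q_{1:\nu},y,y')$ for all $y,y'\in\mathbb F_p$. If $y\ne q_{\nu+1}$, it returns $\nu+1-\ell$ for every $y'$. If $y=q_{\nu+1}$, it returns $\nu+2-\ell$ for every $y'\ne q_{\nu+2}$. This identifies $q_{\nu+1}$. ∎

*Completion of Theorem 3.1.* By Lemma B.1, $\mathcal R_k$ is a mixture of the laws $\mathcal E_{k-e}$. The terms with $e\ge\lambda$ have total weight $p^{-\lambda}\le\eta/2$. So the test has advantage at least $\eta/2$ on some $\mathcal E_{h_0}$ with $k-\lambda<h_0\le k$.

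If $\ell\le k-\lambda$, then $\ell\le h_0-1$ and $(n-1)-2\ell\ge n-2h_0+1$. Apply Lemma B.4 with $\nu=n-1$. ∎

## Appendix C. Hardness of Latent Rules

### C.1 From group words to order-2 rules

The *word problem for $A_5$* asks whether a product of $d$ given elements of the alternating group $A_5$ is the identity. We use two published facts.

- If this problem is in $\mathsf{TC}^0$, then $\mathsf{TC}^0=\mathsf{NC}^1$ (Barrington, 1989).
- For a power $q$ of $p$, the group $\mathrm{PSL}_2(\mathbb F_q)$ contains $A_5$ if $p=5$ or $q^2\equiv1\pmod5$ (Dickson's theorem; Huppert, 1967, II.8.27). In particular, $\mathrm{PSL}_2(\mathbb F_{p^2})$ contains $A_5$ for every prime $p$.

The continuant $\operatorname{cont}(b_1,\dots,b_m)$ is the determinant of the tridiagonal matrix with diagonal $b_1,\dots,b_m$ and ones on the two adjacent diagonals. It is the value $u_m$ of Section 4.

Put $\Theta(b)=\begin{pmatrix}b&-1\\1&0\end{pmatrix}$. By induction, the first column of $\Theta(b_1)\cdots\Theta(b_m)$ is
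$$\big(\operatorname{cont}(b_1,\dots,b_m),\ \operatorname{cont}(b_2,\dots,b_m)\big)^{\mathsf T}.\tag{2}$$
The product has determinant $1$, so these two entries are never both zero.

**Lemma C.1.** *The word problem of length $d$ reduces to testing whether three continuants of length $4d$ over $\mathbb F_{p^2}$ all vanish. Each $b_i$ depends on one letter of the word.*

*Proof.* Embed $A_5$ in $\mathrm{PSL}_2(\mathbb F_{p^2})$ and lift each letter to $\mathrm{SL}_2$. The word is trivial exactly when the product $Y$ of the lifts is scalar. This holds exactly when $e_1$, $e_2$ and $e_1+e_2$ are all eigenvectors of $Y$.

For each of these vectors $v$, choose $Y',Y''\in\mathrm{SL}_2$ such that $Y'$ has first row $(v_2,-v_1)$ and $Y''$ has first column $v$. Then $v$ is an eigenvector exactly when $(Y'YY'')_{11}=0$. Absorb $Y'$ into the first factor and $Y''$ into the last.

It remains to write any $E\in\mathrm{SL}_2$ as a product of four matrices $\Theta(b)$. The identity
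$$\Theta(x_1)\Theta(x_2)\Theta(x_3)=\begin{pmatrix}x_1x_2x_3-x_1-x_3&1-x_1x_2\\x_2x_3-1&-x_2\end{pmatrix}$$
shows that three factors give every matrix of determinant $1$ with nonzero lower right entry. The lower right entry of $E\,\Theta(x)^{-1}$ is $E_{21}+xE_{22}$, which is nonzero for some $x\in\{0,1\}$. ∎

### C.2 From order-2 rules to one latent rule

Fix a monic irreducible quadratic $\varphi\in\mathbb F_p[z]$. Represent elements of $\mathbb F_{p^2}=\mathbb F_p[z]/(\varphi)$ by polynomials of degree at most $1$.

Given $b_1,\dots,b_m\in\mathbb F_{p^2}$, put $x_{2i-1}=1$ and $x_{2i}=b_i$. Let $\kappa=4\sum_{i=1}^mi^2\le4m^3$. For an integer $M>\kappa$, define
$$\mu_t=x_t\,\varphi^{-\lceil t^2/2\rceil},\qquad y=z^M,\qquad f=\sum_{t=1}^{2m}\mu_ty^{-t}.$$
Every $\mu_t$ has negative degree.

**Lemma C.2.** *There is a reduced trajectory $P/Q$ over $\mathbb F_p$ such that:*

1. *$\deg Q\le mM+\kappa$;*
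2. *$P/Q$ agrees with $f$ in its first $(2m+1)M-\kappa$ tokens;*
3. *$\varphi$ divides $Q$ if and only if $\operatorname{cont}(b_1,\dots,b_m)=0$.*

*Proof.* With indices $1\le i,j\le m$, set
$$H_1=(\mu_{i+j-1}),\quad H_2=(\mu_{i+j}),\quad v=(\mu_i),\quad X=yH_1-H_2,\quad\Delta=\operatorname{diag}(\varphi^{i^2}).$$
Note that $(\det\Delta)^2$ has degree $\kappa$. Define
$$Q_0=\det(\Delta X\Delta),\qquad P_0=(\Delta v)^{\mathsf T}\operatorname{adj}(\Delta X\Delta)\,(\Delta v).$$
We show below that these are polynomials and that $Q_0\neq0$. Let $P/Q$ be the reduced form of $P_0/Q_0=v^{\mathsf T}X^{-1}v$. This is the classical realization formula (Ho and Kalman, 1966).

*Reduction modulo $\varphi$.* For all integers $i,j\ge0$,
$$i^2+j^2-\lceil(i+j)^2/2\rceil=\lfloor(i-j)^2/2\rfloor.\tag{3}$$
The right side is nonnegative, and vanishes exactly when $|i-j|\le1$. It follows that $\Delta H_2\Delta$, $\Delta H_1\Delta$ and $\Delta v$ have polynomial entries. Modulo $\varphi$, the first is the tridiagonal matrix that defines the continuant, the second is zero, and the third is $e_1$. Therefore
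$$Q_0\equiv(-1)^m\operatorname{cont}(b_1,\dots,b_m),\qquad P_0\equiv(-1)^{m-1}\operatorname{cont}(b_2,\dots,b_m)\pmod\varphi.$$
By (2), $\varphi$ does not divide both $P_0$ and $Q_0$. So $\varphi\mid Q$ exactly when $\varphi\mid Q_0$, which gives item 3.

*The denominator.* By (3), the polynomial matrix $\operatorname{diag}(\varphi^{(i-1)^2})H_1\Delta$ is lower triangular modulo $\varphi$, with diagonal entries $x_{2i-1}=1$. So $\det H_1\ne0$.

Expand $Q_0=\sum_{j=0}^m\gamma_jy^j$, treating $y$ as a variable. Each $\gamma_j$ is a polynomial in $z$. Its degree is at most $\kappa$, because the $\mu_t$ have negative degree. Also $\gamma_m=\det(\Delta H_1\Delta)\ne0$. Since $M>\kappa$,
$$mM\le\deg Q_0\le mM+\kappa.\tag{4}$$
This gives item 1.

*The approximation.* For $0\le t\le2m$, put $F_t=\sum_{t<u\le2m}\mu_uy^{t-u}$. Then $F_0=f$, $\deg F_t<-M$, and $yF_{t-1}-F_t=\mu_t$ for $t\ge1$.

Start from the matrix $(F_{i+j})_{0\le i,j\le m}$. For all $i\ge1$ simultaneously, replace row $i$ by $y$ times row $i-1$ minus row $i$. Then do the same to the columns. The determinant is unchanged, and we obtain
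$$\det(F_{i+j})=\det\begin{pmatrix}f&v^{\mathsf T}\\v&X\end{pmatrix}=\det X\cdot(f-P/Q).$$
The left side has degree less than $-(m+1)M$. By (4), $\deg\det X\ge mM-\kappa$. Hence
$$\deg(f-P/Q)<\kappa-(2m+1)M.$$
This shows that $P/Q$ is proper and gives item 2. ∎

### C.3 Combining the reductions

**Lemma C.3.** *Let $n\ge2h$, and suppose a threshold circuit of depth $D$ and size $S$ on $n$ tokens has advantage at least $\eta$ on $\mathcal E_h$. If $d\ge1$ and*
$$h\ge5000\,d\,(d^3+n-2h),$$
*then the word problem of length $d$ has a threshold circuit of depth $D+O(1)$ and size $(Snp/\eta)^{O(1)}$.*

*Proof.* By Lemma C.1, it suffices to test whether a continuant of length $m=4d$ vanishes. Set
$$g=n-2h+1,\qquad M=3\kappa+g+2,\qquad\nu=(2m+1)M-\kappa.$$
Take $f$ and $P/Q$ from Lemma C.2, and let $\ell=\deg Q$. Then
$$\ell\le mM+\kappa\le19m^4+m(n-2h)<h,\qquad\nu-2\ell\ge M-3\kappa=g+2.$$
Also $\nu\le3mM\le3h$.

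Consider a second trajectory, $\varphi P/Q-\lfloor\varphi P/Q\rfloor$. Its first $\nu-2$ tokens are the coefficients of $z^{-1},\dots,z^{-(\nu-2)}$ in $\varphi f$. Its exact order is $\ell-2$ if $\varphi\mid Q$, and $\ell$ otherwise.

Both prefixes are fixed $\mathbb F_p$-affine functions of the coefficients of $b_1,\dots,b_m$, so they are computed in constant depth. Both satisfy the hypotheses of Lemma B.4 with $h_0=h$. Compute their exact orders in parallel. The continuant vanishes exactly when the two orders differ. ∎

*Completion of Theorem 3.2.* Put $\eta=k^{-c}$ and $\lambda=\lceil\log_2(2/\eta)\rceil=O(\log k)$. We first show that either prompt gives a constant-depth, polynomial-size test on $n$ tokens with advantage at least $\eta/4$ on some $\mathcal E_h$, where
$$k-\lambda<h\le k,\qquad0\le n-2h\le2r+2\lambda.\tag{5}$$

*Prompt (a).* This follows from Lemma B.1, as in the completion of Theorem 3.1.

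*Prompt (b).* Draw an auxiliary uniform $P$ with $\deg P<k$, and write $Q_a=GQ'$ with $G=\gcd(P,Q_a)$. By Lemma B.1, we can fix $G$ of degree less than $\lambda$ so that the conditional advantage is at least $\eta/2$. Then $Q'$ is distributed as the denominator of a sample from $\mathcal E_h$, where $h=k-\deg G$.

Let $n=2(h+r)+\lambda$. Given $s\in\mathbb F_p^n$, form the matrix $H$ whose rows are the $h+r+\lambda+1$ windows of $s$ of length $h+r$. Define
$$\Phi:\mathbb F_p^{k+r}\to\mathbb F_p^{h+r},\qquad(\Phi w)_t=\sum_iG_iw_{t+i},$$
where $G=\sum_iG_iz^i$. This fixed linear map is onto. A word $w$ obeys the rule with polynomial $GQ'$ exactly when $\Phi w$ obeys the rule with polynomial $Q'$.

Generate each demonstration independently by taking a uniform linear combination of the rows of $H$, and then a uniform preimage under $\Phi$. This takes constant depth. There are two cases.

- Suppose $s$ comes from a reduced fraction $P'/Q'$ drawn from $\mathcal E_h$. Every row obeys $Q'$. A linear dependence among the first $h$ rows would give a nonzero $V$ with $\deg V<h$ such that the proper part of $VP'/Q'$ has degree less than $-h$. This forces $Q'\mid V$, which is impossible. So the rows span the $h$-dimensional space of words that obey $Q'$, and the output is exactly prompt (b) conditioned on $G$.

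- Suppose $s$ is uniform. For each nonzero vector $v$, the map $s\mapsto Hv$ is onto, so $Hv$ is uniform. By a union bound over $v$, the rows fail to span $\mathbb F_p^{h+r}$ with probability at most $p^{-\lambda-1}\le\eta/4$. When they span, the output is uniform.

The composed test thus has advantage at least $\eta/4$ on $\mathcal E_h$. Some fixed choice of its randomness keeps this advantage. This proves the claim, with (5).

*Solving the word problem.* Given $d$, take $k=d^C$ for an integer constant $C>\max\{4,1/\delta\}$. For large $d$, (5) implies $h\ge5000d(d^3+n-2h)$. Lemma C.3 then gives circuits of constant depth and size $d^{O(1)}$ for the word problem. Hence $\mathsf{TC}^0=\mathsf{NC}^1$.

*Transformers.* If the last assertion failed, then for every large $k$ some model in $\mathcal T_k(L,c)$ would reach accuracy $1/p+k^{-c}$ at some position of one prompt. By Section 2, these models would give the required tests. ∎

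### C.4 Random pools

*Proof of Theorem 3.3.* By Theorem 3.2, there are infinitely many $k$ for which every model in $\mathcal T_k(L,c)$ predicts $q_{2k+1}$ under $\mathcal R_k$ with accuracy at most $1/p+\gamma/2$. Fix a large such $k$.

For a fixed model, the pool accuracy is an average of $K$ independent variables in $[0,1]$. Their mean is the model's accuracy under $\mathcal R_k$. By Hoeffding's inequality, the pool accuracy reaches $1/p+\gamma$ with probability at most $e^{-\gamma^2K/2}$.

A model is specified by its dimensions and by the positions and values of its nonzero weights. So at most $k^{C(S+1)}$ models have at most $S$ nonzero weights, where $C$ depends only on $L$ and $c$. Take $\alpha=\gamma^2/(8C)$ and $S=\alpha K/\log k$. For $K\ge k$ and large $k$, this count is at most $e^{\gamma^2K/4}$. A union bound finishes the proof. ∎

## Appendix D. Upper Bounds

*Proof of Proposition 3.4.* Item 1 is the two-layer construction of Chen et al. (2026). It has $O(Kkp)$ hidden units with $O(k)$ nonzero weights each, and these dominate the count.

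Its attention scale is a logarithmic factor divided by $\min_{1\le u\le2k}(1-\cos u)$, where $u$ ranges over integers. This minimum is at least $k^{-O(1)}$, because $\pi$ has finite irrationality measure (Mahler, 1953). All weights and activations are therefore polynomially bounded, with softmax evaluated after subtracting the largest score. The output margin of $1/2$ survives rounding to $O(\log k)$ bits.

For items 2 and 3, use the fixed-offset heads of the same construction to copy the $2k$ tokens to the last position, each with error at most $1/4$. If $u$ is within $1/4$ of an integer $j$, then
$$\operatorname{ReLU}(2u-\tfrac12)-\operatorname{ReLU}(2u-\tfrac32)=\mathbf 1[j\ge1].$$
One feed-forward layer thus recovers the tokens exactly in unary. Each later layer can evaluate one level of a threshold circuit. It suffices to give circuits.

For item 2, the prediction is an inner product modulo $p$, which is in $\mathsf{TC}^0$.

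For item 3, $q_{2k+1}$ is the unique value for which the equations $q_t=\sum_ia_iq_{t-i}$, $k<t\le2k+1$, have a solution $a$. Uniqueness holds because two distinct fractions with denominators of degree $k$ differ by a series of degree at least $-2k$.

Test all $p$ values in parallel by comparing ranks. Rank over $\mathbb F_p$ reduces to a characteristic polynomial over $\mathbb F_p[z]$ (Mulmuley, 1987). That polynomial is computed in $O(\log k)$ rounds of matrix multiplication (Berkowitz, 1984), and each round is in $\mathsf{TC}^0$. ∎
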